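# The worst-case cost of the inexact restoration globalization of the sSQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many quadratic subproblems the globalized stabilized sequential quadratic programming (sSQP) method of Fernández, Pilotta and Torres needs to reduce the Karush–Kuhn–Tucker residual to $\varepsilon$. The algorithmic parameters are fixed, and the Hessian approximations are uniformly bounded and positive definite. The problems have equality constraints, a bounded objective, bounded derivatives, a uniformly full-rank Jacobian, and objective curvature dominated by the Hessian approximations. For every deterministic rule that selects the matrices and nonincreasing inner tolerances from the information seen so far, and every small $\varepsilon$, we construct a problem with two variables and one constraint that requires $\Omega(\varepsilon^{-3})$ subproblems. Suitable tolerances proportional to $\varepsilon$ attain this order. With the tolerances $(k+1)^{-2}$ of the original implementation, the worst case is $\exp(\Theta(\varepsilon^{-1/2}))$.

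**Keywords** Stabilized sequential quadratic programming · Inexact restoration · Augmented Lagrangian · Worst-case complexity

## 1 Introduction

Consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We seek a pair $(x,\lambda)$ at which the residual

$$\sigma(x,\lambda)=\big\|\big(\nabla f(x)+\nabla h(x)\lambda,\ h(x)\big)\big\| \tag{2}$$

is at most $\varepsilon\in(0,1)$.

The sSQP method was developed by Wright [17] and Hager [11] to obtain fast local convergence on degenerate problems. Globalizations appear in [5, 8, 12]. We study that of Fernández, Pilotta and Torres [5]. Given a multiplier estimate $\lambda^k$ and a penalty parameter $\rho_k$, it approximately minimizes $F_k$ subject to $H_k=0$, where

$$F_k(x,\mu)=f(x)+\frac{\|\mu\|^2}{2\rho_k},\qquad H_k(x,\mu)=h(x)-\frac{\mu-\lambda^k}{\rho_k}. \tag{3}$$

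It does so by inexact restoration (IR) [15], in the line search form of Fischer and Friedlander [7]. Restoration only requires resetting $\mu$, and the tangent subproblem is an sSQP subproblem. Global convergence and a local linear rate are studied in [5], but the number of subproblems is not estimated.

Such estimates exist for related methods, each under its own assumptions. Near a solution, two quadratic programs per augmented Lagrangian iteration suffice [6]. Global bounds for augmented Lagrangian methods are given in [1, 10]. The quadratic penalty method has a bound of order $\varepsilon^{-3}$, up to logarithms, with a first-order inner solver [9], and of order $\varepsilon^{-5/2}$ with linearized constraints [4]. The order $\varepsilon^{-2}$ is achieved by IR applied directly to (1) [2] and by a linearized augmented Lagrangian method with fixed penalty [14]. One might therefore expect the method of [5] to achieve $\varepsilon^{-2}$ once its matrices and tolerances are well chosen.

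We prove that it does not. On the uniformly regular class defined in Sect. 2, with fixed parameters and uniformly bounded, positive definite matrices, the best worst-case order over deterministic choices of matrices and nonincreasing tolerances is exactly $\varepsilon^{-3}$. With the tolerances used in the experiments of [5], the worst case is $\exp(\Theta(\varepsilon^{-1/2}))$.

The examples have two parts. In the first, the constraint is linear, and an oscillating multiplier forces $\rho_k$ to grow. In the second, the constraint bends. Restoration multiplies the resulting linearization error by $\rho_k$, the weight of the objective in the merit function collapses, and only very short steps are accepted once a transient has passed.

Slow examples for particular algorithms are known in unconstrained optimization [3] and for linearized augmented Lagrangian schemes [13]. We know of none for this method. To cover all rules we use the resisting oracle idea of [16].

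Section 2 states the algorithm and the assumptions. Section 3 contains estimates for the IR iterations, and Sect. 4 derives the upper bounds. The two parts of the examples are built in Sects. 5 and 6. Section 7 concludes.

Norms are Euclidean or spectral, and $\nabla h$ is the $n\times m$ transposed Jacobian. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the algorithm, on $\kappa$ and $M$ below, and on the exponent $p$ where it occurs.

## 2 Description of the algorithm

We recall [5, Algorithm 2], without bounds on $x$ and with $\lambda^0=0$. The quadratic subproblem is written through its optimality system.

**Algorithm 1** Fix $\gamma,r,\theta_0\in(0,1)$ and $\rho_0,\alpha_L,\alpha_U>0$, independently of $\varepsilon$. Put $\beta=(1-r)/2$ and $\phi_k(X,\theta)=\theta F_k(X)+(1-\theta)\|H_k(X)\|$.

**Step 0:** *Initialization.* Take $x^0$, $\lambda^0=0$ and $k=0$.

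**Step 1:** *Stopping criterion.* Stop if $\sigma_k:=\sigma(x^k,\lambda^k)\le\varepsilon$.

**Step 2:** *Inner loop.* Set $X_0=(x_0,\mu_0)=(x^k,\lambda^k)$ and $j=0$.

- **2.1** Set $\hat\mu_j=\lambda^k+\rho_kh(x_j)$ and $Y_j=(x_j,\hat\mu_j)$.
- **2.2** Choose $Q_j$ and compute $D_j=(d_j,\delta_j)$ from
$$\nabla f(x_j)+Q_jd_j+\nabla h(x_j)\nu_j=0,\quad \delta_j=\rho_k\nabla h(x_j)^\top d_j,\quad \nu_j=\hat\mu_j+\delta_j. \tag{4}$$
If $\|D_j\|<\epsilon_k$, set $x^{k+1}=x_j+d_j$, let $\lambda^{k+1}$ be the projection of $\nu_j$ onto $[-\alpha_L\sqrt{\rho_k},\alpha_U\sqrt{\rho_k}]^m$, and go to Step 3.
- **2.3** Take the largest $\theta_{j+1}\in\{2^{-i}\theta_j:i\ge0\}$ with
$$\phi_k(Y_j,\theta_{j+1})-\phi_k(X_j,\theta_{j+1})\le-\beta\|H_k(X_j)\|. \tag{5}$$
- **2.4** Take the largest $t_j\in\{2^{-i}:i\ge0\}$ with
$$\phi_k(Y_j+t_jD_j,\theta_{j+1})-\phi_k(X_j,\theta_{j+1})\le-\beta\|H_k(X_j)\|. \tag{6}$$
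- **2.5** Set $X_{j+1}=(x_{j+1},\mu_{j+1})=Y_j+t_jD_j$, increase $j$, and return to 2.1.

**Step 3:** *Penalty update.* Call iteration $k$ a *contraction* if $\|h(x^{k+1})\|\le\gamma\|h(x^k)\|$, and a *record* if $\sigma_{k+1}\le\gamma\min_{i\le k}\sigma_i$. In either case set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=10\rho_k$. Increase $k$ and return to Step 1.

Let $N\le\infty$ be the total number of subproblems (4) solved. We work under the following assumptions, where $\kappa,M\ge1$.

**Assumption A1** The matrices are symmetric with $\kappa^{-1}I\preceq Q_j\preceq\kappa I$, and $\kappa\ge\epsilon_0\ge\epsilon_1\ge\dots>0$. Matrices and tolerances are chosen by a deterministic rule. The rule may use $\varepsilon$, the history of the run, and the values and derivatives of $f$ and $h$ at the points visited so far.

**Assumption A2** The map $\nabla h$ is $M$-Lipschitz, $\|h(x^0)\|\le M$, and for all $x$ and $v$,
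$$0\le f(x)\le M,\quad \|\nabla f(x)\|\le M,\quad\|\nabla^2f(x)\|\le\kappa^{-1},\quad M^{-1}\|v\|\le\|\nabla h(x)v\|\le M\|v\|.$$

Assumption A1 covers $Q_j=I$, as well as exact Hessians and quasi-Newton matrices with safeguarded eigenvalues. It also covers nonincreasing tolerances tied to $\sigma_k$, as in [5, Assumption A5].

**Remark 1** In [5] the variable is confined to a box. Any finite part of a run of Algorithm 1 is unchanged when a sufficiently large box is imposed. Our lower bounds therefore hold in that setting, with a box depending on the example. Our upper bounds do not cover active bounds.

## 3 Estimates for the IR iterations

Assumptions A1 and A2 hold in this section and the next. Fix $k$, drop it from $F_k,H_k,\phi_k,\rho_k$, and put
$$e_j=H(X_j),\quad w_j=\frac{\theta_j}{1-\theta_j},\quad \Delta_j=\langle Q_jd_j,d_j\rangle+\frac{\|\delta_j\|^2}{\rho},\quad T_{i,j}=\sum_{l=i}^{j-1}t_l.$$
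The definitions give

$$\hat\mu_j=\mu_j+\rho e_j,\qquad e_{j+1}=h(x_{j+1})-h(x_j)-t_j\nabla h(x_j)^\top d_j, \tag{7}$$

$$\hat\mu_{j+1}=(1-t_j)\hat\mu_j+t_j\nu_j+\rho e_{j+1}. \tag{8}$$

At the final index $j$ of the loop,

$$h(x^{k+1})=(\nu_j-\lambda^k)/\rho+\big[h(x_j+d_j)-h(x_j)-\nabla h(x_j)^\top d_j\big]. \tag{9}$$

At every index, (4) implies

$$\|\nu_j\|\le M(M+\kappa\|d_j\|). \tag{10}$$

The first lemma describes the two backtracking procedures.

**Lemma 1** *At every nonfinal index $j$:*

(a) $F(Y_j+tD_j)\le F(Y_j)-t\Delta_j/2$ *for $t\in[0,1]$.*

(b) $\theta_{j+1}\ge\min\{\theta_j,\,c/(1+\|\hat\mu_j\|)\}$ *and* $w_{j+1}\big(\langle\mu_j,e_j\rangle+\frac\rho2\|e_j\|^2\big)\le\|e_j\|$.

(c) $t_j\ge cw_{j+1}$. *If $h$ is affine, then $t_j=1$.*

*Proof* By (4), $\langle\nabla F(Y_j),D_j\rangle=-\Delta_j$. The Taylor remainder is at most $t^2\Delta_j/2$, which gives (a).

Test (5) is equivalent to $\theta_{j+1}(F(Y_j)-F(X_j)+\|e_j\|)\le(1-\beta)\|e_j\|$. Thus (b) follows from
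$$F(Y_j)-F(X_j)=\langle\mu_j,e_j\rangle+\tfrac\rho2\|e_j\|^2\le\|\hat\mu_j\|\|e_j\|.$$

By (5), a step $t$ passes (6) if $\phi(Y_j+tD_j,\theta_{j+1})\le\phi(Y_j,\theta_{j+1})$. We have $\|H(Y_j+tD_j)\|\le\kappa Mt^2\Delta_j/2$. By (a), every $t\le\min\{1,w_{j+1}/(\kappa M)\}$ is therefore accepted. If $h$ is affine, then $H(Y_j+D_j)=0$ and $t=1$ is accepted. □

Next we use the potential $V_j=w_jF(X_j)+(1-\beta)\|e_j\|$. Deducing summability of the infeasibilities from such a quantity is standard in IR theory [2, 7]. We also need a decay estimate that is uniform in $\rho$.

**Lemma 2** *It holds that*

$$V_{j+1}+\tfrac\beta2\|e_{j+1}\|+\tfrac\beta4w_{j+1}t_j\Delta_j\le w_{j+1}F(X_j)+(1-\beta)\|e_j\|\le V_j, \tag{11}$$

$$V_j\le Cw_{i+1}+V_i\exp(-cT_{i,j})\qquad(i<j). \tag{12}$$

*Proof* Let $W$ be the middle expression in (11). Since $w_{j+1}\le w_j$ and $F\ge0$, we have $W\le V_j$. Dividing (5) and (6) by $1-\theta_{j+1}$ and using Lemma 1(a), we get
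$$w_{j+1}\big(F(X_{j+1})+t_j\Delta_j/2\big)\le W,\qquad w_{j+1}F(X_{j+1})+\|e_{j+1}\|\le W.$$
Their combination with weights $\beta/2$ and $1-\beta/2$ is (11).

By (10),
$$F(X_{j+1})\le F(Y_j)\le M+(\|\nu_j\|^2+\|\delta_j\|^2)/\rho\le C(1+\Delta_j).$$
With (11), this yields $t_jV_{j+1}\le C_1t_jw_{j+1}+C_1(V_j-V_{j+1})$ for a constant $C_1\ge1$. Hence, for $j\ge i$,
$$(1+t_j/C_1)(V_{j+1}-C_1w_{i+1})\le V_j-C_1w_{i+1}.$$
Since $1+s\ge\exp(s/2)$ on $[0,1]$, (12) follows. □

**Lemma 3** *Throughout the run, $\|\lambda^k\|$, $\|\nu_j\|$, $\|d_j\|$ and $V_j$ are at most $C$. Also $\|\hat\mu_j\|\le C\rho$ and $w_j\ge c/\rho$. With $E_i=\|\hat\mu_i\|/\rho+\sum_{l>i}\|e_l\|$, we have for $j\ge i$*

$$\|\delta_j\|\le\rho E_i+C,\qquad\sum_{l=i}^{j-1}t_l\|\delta_l\|\le\rho E_i+CT_{i,j}. \tag{13}$$

*Proof* At a final index $\|d_j\|<\kappa$. So (9) and (10) bound $\lambda^k$ and $h(x^k)$ uniformly in $k$. Thus $V_0\le C$, and (11) bounds $V_j$ and $\sum_j\|e_j\|$.

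Eliminating $d_j$ from (4) gives
$$(I+\rho\nabla h^\top Q_j^{-1}\nabla h)\nu_j=\hat\mu_j-\rho\nabla h^\top Q_j^{-1}\nabla f,$$
so $\|\nu_j\|\le\|\hat\mu_j\|/(1+c\rho)+C$. As $\rho\ge\rho_0$, (8) implies
$$\|\hat\mu_{j+1}\|\le\max\{\|\hat\mu_j\|,C\}+\rho\|e_{j+1}\|.$$
Hence $\|\hat\mu_j\|\le C\rho$, which in turn bounds $\nu_j$ and $d_j$. Lemma 1(b) gives $w_j\ge c/\rho$.

Now (8) yields $\|\hat\mu_{l+1}\|\le(1-t_l)\|\hat\mu_l\|+Ct_l+\rho\|e_{l+1}\|$. Iterating and summing this inequality, with $\|\delta_l\|\le\|\hat\mu_l\|+C$, proves (13). □

## 4 Upper complexity bounds

We begin with the cost of one inner loop.

**Proposition 1** *Outer iteration $k$ solves at most $C\rho_k\big(\epsilon_k^{-2}+\epsilon_k^{-1}\log(2+\rho_k)\big)$ subproblems.*

*Proof* Write $\epsilon=\epsilon_k$ and $\Gamma=\log(2+\rho)$. The least-squares multiplier $\Lambda=-(\nabla h^\top\nabla h)^{-1}\nabla h^\top\nabla f$ is bounded and Lipschitz, and $\|\nu_j-\Lambda(x_j)\|\le C\|d_j\|$ by (4). Put $u_j=\|\hat\mu_j-\Lambda(x_j)\|$. Then $u_j\le C\rho$ and, using (8),

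$$u_{j+1}\le(1-t_j)u_j+Ct_j\|d_j\|+\rho\|e_{j+1}\|,\qquad\|D_j\|\le u_j+C\|d_j\|. \tag{14}$$

Consider nonfinal indices $i\le j<i'$ on which $w_{j+1}$ has a constant value $w$. We claim that

$$T_{i,i'}\le C(\epsilon^{-2}+\Gamma+\rho w/\epsilon). \tag{15}$$

By (12) and $w\ge c/\rho$, either $T_{i,i'}\le C\Gamma$, or some $i_1\in(i,i']$ satisfies $T_{i,i_1}\le C\Gamma$ and $V_{i_1}\le Cw$. In the second case put $T=T_{i_1,i'}$. With sums over $i_1\le j<i'$, (11) and the Cauchy–Schwarz inequality give
$$\sum\|e_{j+1}\|\le Cw,\qquad\sum t_j\|d_j\|\le C\sqrt T.$$

Let $v_j$ satisfy the recursion in (14) with equality and $v_{i_1}=0$. Then
$$u_j\le v_j+C\rho\exp(-T_{i_1,j}),\qquad\sum t_jv_j\le C(\sqrt T+\rho w).$$
The exponential term exceeds $\epsilon/2$ only on indices whose $t_j$ sum to at most $C\log(2+\rho/\epsilon)$. On the other indices, $\|D_j\|\ge\epsilon$ implies $\epsilon/2\le v_j+C\|d_j\|$. Therefore
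$$\epsilon\big(T-C\log(2+\rho/\epsilon)\big)\le C(\sqrt T+\rho w),$$
which proves (15).

By Lemma 1(c), $i'-i\le Cw^{-1}(\epsilon^{-2}+\Gamma)+C\rho/\epsilon$. Each change of $w$ at least halves it, and $w\ge c/\rho$. So $w$ takes at most $C\Gamma$ values, whose reciprocals sum to at most $C\rho$. Summing over these values completes the proof. □

The next lemma controls the outer iterations.

**Lemma 4** *There is $c_0\in(0,1)$ such that $\epsilon_k\le c_0\varepsilon$ and $\sigma_{k+1}>\varepsilon$ imply*
$$c\varepsilon\le\|h(x^{k+1})\|\le\sigma_{k+1}\le C/\rho_k.$$

*Proof* Let $\nu$ be the last $\nu_j$ of the loop. By (4), $\|\nabla f(x^{k+1})+\nabla h(x^{k+1})\nu\|\le C\epsilon_k$.

If $\lambda^{k+1}\ne\nu$, then $\rho_k\le C$, because $\nu$ is bounded. Since $\lambda^k$ lies in the current multiplier box, (9) then gives
$$\|\nu-\lambda^{k+1}\|\le\|\nu-\lambda^k\|\le C(\|h(x^{k+1})\|+\epsilon_k).$$
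In all cases, using (9) again,
$$\sigma_{k+1}\le C(\|h(x^{k+1})\|+\epsilon_k)\le C(\rho_k^{-1}+\epsilon_k).$$
For small $c_0$, the terms in $\epsilon_k$ are absorbed by the left-hand side. □

**Theorem 1** *Let A1 and A2 hold.*

1. *If $c_0\varepsilon/2\le\epsilon_k\le c_0\varepsilon$ during the run, then $N\le C\varepsilon^{-3}$.*
2. *If $\epsilon_k=(k+1)^{-p}$ with $p>0$, then $N\le\exp(C\varepsilon^{-1/p})$.*

*Proof* Consider the outer iterations with $\epsilon_k\le c_0\varepsilon$, $\sigma_{k+1}>\varepsilon$ and a given value $\rho_k=\rho$. They are consecutive, and all but the last are records or contractions. By Lemma 4, they exist only if $\rho\le C/\varepsilon$. The same lemma bounds both the number of records and the length of any string of contractions by $C\log(2+1/(\rho\varepsilon))$. Hence there are at most $C\log^2(2+1/(\rho\varepsilon))$ such iterations.

In item 1, the last outer iteration of the run also has $\rho_k\le C/\varepsilon$. Proposition 1 gives
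$$N\le C\varepsilon^{-2}\sum_{\rho=10^i\rho_0\le C/\varepsilon}\rho\log^2\Big(2+\frac1{\rho\varepsilon}\Big)\le C\varepsilon^{-3}.$$

In item 2, the number of outer iterations is
$$K\le C\varepsilon^{-1/p}+C\log^3(2/\varepsilon)\le C\varepsilon^{-1/p}.$$
Apply Proposition 1 with $\rho_k\le10^K\rho_0$ and $\epsilon_k\ge(K+1)^{-p}$. □

**Remark 2** The bound $\|\nabla^2f\|\le\kappa^{-1}$ supplies a sufficient decrease that (6) does not demand. It can be relaxed to $\|\nabla^2f\|\le M$ in Theorem 1 if the inequality of Lemma 1(a) is added to the test in Step 2.4. That inequality holds for $t\le1/(\kappa M)$, so $t_j\ge cw_{j+1}$ remains true and the other arguments are unchanged. The added test has no effect on the examples below.

## 5 Penalty growth results

We now force the penalty parameter to grow, using one linear constraint in the plane. Write $x=(z,y)$, and let A1 hold.

Fix a smooth bounded function $\chi$ with $\chi(s)=s$ on $[-1,1]$, $|\chi'|\le1$ and $|\chi''|\le1/(4\kappa)$. For an integer $P\ge1$, let $A$ be smooth with
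$$A(s)=\sin s\quad(s\le2\pi P+1),\qquad A(s)=0\quad(s\ge2\pi(P+1)).$$
We require $|A|,|A'|\le1$ and a bound on $|A''|$ independent of $P$. Choose the following constants, none of which depends on $P$ or $\varepsilon$:

- $\omega\in(0,1)$ such that $(1+\omega)\gamma<1$ and the Hessian of $A(\omega z)\chi(y)$ has norm at most $1/(2\kappa)$;
- $\eta_0=10^{-5}\omega\kappa^{-4}$, and $b\ge1$ with $b^2\rho_0\ge200\kappa/\eta_0$;
- $\ell_0\in(0,1]$ with $\ell_0\sup|\chi|\le1$ and $2\ell_0\le\min\{\alpha_L,\alpha_U\}\sqrt{\rho_0}$;
- $S=2+50(1+\kappa^2)^2/((1-\gamma)\rho_0)$ and $M=S+6+4b$.

Put $\eta=2\varepsilon$, take $\ell\in[\eta/\eta_0,\ell_0]$, and let $Z=2\pi(P+1)\ell/\omega$. The problem is

$$f(z,y)=q(z)-\ell^2A(\omega z/\ell)\chi(y/\ell),\qquad h(z,y)=by,\qquad x^0=(0,0). \tag{16}$$

Here $q$ is smooth and nonincreasing, with

$$q(0)=4,\quad1\le q\le S+5,\quad|q'|\le1,\quad|q''|\le\frac1{2\kappa},\quad q'=-\eta\ \text{ on }[-S/\eta,Z]. \tag{17}$$

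Such a $q$ exists when $\eta$ and $\eta Z$ are small. Assumption A2 holds with the chosen $M$. All steps are full by Lemma 1(c).

**Lemma 5** *Suppose that $q'\le-\eta$ on $[-S/\eta,Z']$, where $Z'\ge Z$. As long as the iterates satisfy $z\le Z'$, they satisfy $z>-S/\eta$, the algorithm does not stop, and no record occurs. Moreover, over the completed outer iterations with a common penalty value,*

$$\sum|h(x^{k+1})|\le\frac2{1-\gamma}\max|h(x^{k+1})|. \tag{18}$$

*Proof* Where $q'\le-\eta$, we have $\eta\le|\partial_zf|+\omega|y|\le(1+\omega)\sigma(x,\lambda)$ for every $\lambda$. Thus $\sigma>\max\{\varepsilon,\gamma\eta\}$ there. Since $\sigma_0=\eta$, there is neither a stop nor a record while the iterates remain in $[-S/\eta,Z']\times\mathbb R$. All iterations with a given penalty, except possibly the last, are then contractions. This gives (18).

It remains to exclude a first exit to the left. Put $a_0=1+\kappa^2$. At a final index, (4) gives $|\nu_j|\le a_0$. Hence $|\lambda^k|\le a_0$ and
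$$|\lambda^{k+1}-\lambda^k|\le\rho_k|h(x^{k+1})|\le2a_0.$$
The function $\mathcal A=f+\lambda^kh+\rho_kh^2/2$ does not increase along a step, by Lemma 1(a). Updating $\lambda^k$ and $\rho_k$ raises it by at most $5.5\rho_kh(x^{k+1})^2$. By (18), these increases total at most $49a_0^2/((1-\gamma)\rho_0)$. Since $\mathcal A\ge q(z)-1-a_0^2/(2\rho_0)$, the next iterate satisfies $q(z)<q(0)+S$. Therefore $z>-S/\eta$. □

The following alternative holds whatever matrices and tolerances are selected.

**Proposition 2** *Either $N=\infty$, or there is a first iterate with $z\ge2\pi P\ell/\omega$. This iterate has $z<Z$. The outer iteration $k$ in which its subproblem is solved satisfies at least one of*

$$\text{(I)}\quad\rho_k\ge c\ell/\varepsilon\ \text{ and }\ \epsilon_k\le C\varepsilon,\qquad\qquad\text{(II)}\quad\rho_k\ge c\exp(cP).$$

*If $\ell=\eta/\eta_0$, then also $k\le CP$.*

*Proof* By Lemma 5, we may assume that the iterate exists. In this proof, $i$ counts the subproblems of the whole run up to that iterate. Rescale by dividing $z,y,d$ by $\ell$ and multiplying $\lambda,\nu,\delta$ by $b/\ell$. Let $\lambda_i$ be the scaled multiplier estimate in force at subproblem $i$, and let $\varrho_i$ be $b^2$ times the penalty in force. Put $\bar\eta=\eta/\ell\le\eta_0$ and $a(z)=\sin\omega z$. While $|y_i|\le1$, system (4) reads

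$$Q_id_i=\big(\bar\eta+a'(z_i)y_i,\ a(z_i)-\nu_i\big),\qquad\nu_i=\lambda_i+\varrho_iy_{i+1}, \tag{19}$$

and $\delta_i=\varrho_i(y_{i+1}-y_i)$.

*Short steps.* We show inductively that $|\lambda_i|\le2$ and $|y_i|\le40/\varrho_i\le1$. Given these bounds, (19) implies
$$|d_i^y|\le(43+\kappa\|d_i\|)/\varrho_i,\qquad|d_i^z|\le\kappa(\bar\eta+40/\varrho_i)+\kappa^2|d_i^y|.$$
Since $\varrho_i\ge200\kappa/\eta_0\ge4\kappa^3$, we obtain

$$\|d_i\|\le252\kappa^2\Big(\bar\eta+\frac1{\varrho_i}\Big)\le\frac{\omega}{300\kappa^2},\qquad|\nu_i-a(z_i)|\le\kappa\|d_i\|. \tag{20}$$

Thus $|\nu_i|\le2$, the multiplier projection is inactive, and $|y_{i+1}|\le4/\varrho_i\le40/\varrho_{i+1}$. This closes the induction. It also shows that the iterate in the statement has $z<Z$ in the original units.

If $\bar\eta=\eta_0$, the first row of (19) gives
$$(Q_i)_{11}d_i^z\ge\eta_0-(40+44\kappa)/\varrho_i\ge\eta_0/2.$$
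At most $CP$ steps are then needed, which proves the last assertion.

*Quiet periods.* Let $i_s$ be the first index with $\omega z_i\ge2\pi s$, for $0\le s\le P$. Call period $s\ge1$ *quiet* if $\varrho_i$ is constant for $i_{s-1}\le i\le i_s$ and
$$\sum_{i_{s-1}<i\le i_s}|\lambda_i-\lambda_{i-1}|\le0.01.$$
Suppose that the penalty has increased $K$ times up to index $i_P$. By (18) and $\varrho_i|y_{i+1}|\le4$, the total variation of $\lambda_i$ is at most $8(K+1)/(1-\gamma)$. If no period is quiet, then $P\le K+800(K+1)/(1-\gamma)$, and (II) follows.

Otherwise, fix a quiet period $s$, with penalty $\varrho$ and $\bar\lambda=\lambda_{i_{s-1}}$. For $i_{s-1}<i<i_s$, (19) and (20) give

$$|\varrho y_i-a(z_i)+\bar\lambda|\le0.02,\qquad|\delta_i|\le|\lambda_i-\lambda_{i-1}|+3\kappa\max\{\|d_{i-1}\|,\|d_i\|\}. \tag{21}$$

*The penalty is large.* Suppose that $\varrho\bar\eta<\omega/10$. If $\bar\lambda\le0$, let $\mathcal I$ be the interval on which $\omega z-2\pi(s-1)\in[2\pi/3,5\pi/6]$. If $\bar\lambda>0$, shift this phase by $\pi$. For $z_i\in\mathcal I$, (21) yields $a'(z_i)y_i\le-\omega/(5\varrho)$. By (19)–(21),
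$$(Q_i)_{11}d_i^z\le\bar\eta-\frac{\omega}{5\varrho}+\frac{\kappa|\delta_i|}\varrho\le\frac{\kappa|\lambda_i-\lambda_{i-1}|}\varrho.$$
During this period, the steps starting in $\mathcal I$ therefore advance $z$ by at most $0.01\kappa^2/\varrho\le0.01$ in total. Every step is shorter than $0.01$, and $\mathcal I$ is longer than $1/2$. So $\mathcal I$ cannot be crossed, a contradiction. Hence $\varrho\ge\omega/(10\bar\eta)$, which is the first part of (I).

*The tolerance is small.* Now (20) gives $\|d_i\|\le C\bar\eta$ during the period. If subproblem $i-1$ does not end an inner loop, then $\lambda_i=\lambda_{i-1}$. In that case (21) gives $\|D_i\|\le C_2\varepsilon$ in the original units, for a constant $C_2$.

Suppose that all tolerances in the period exceed $C_2\varepsilon$. Then one of any two consecutive subproblems ends an inner loop. So $\lambda_{i+1}\in\{\nu_{i-1},\nu_i\}$, and $|\lambda_{i+1}-a(z_i)|\le0.01$ for $i_{s-1}<i<i_s$. But $a(z_i)$ comes within $0.01$ of both $1$ and $-1$, which contradicts quietness. Since tolerances are nonincreasing, (I) follows. □

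## 6 Lower complexity bounds

We return to the original units and take $\varepsilon$ small. Proposition 2 will be used with one of two choices:

$$\ell=\ell_0,\qquad P=\lceil\varepsilon^{-1/2}\rceil, \tag{22}$$

$$\ell=\eta/\eta_0,\qquad P=\lfloor c_1\varepsilon^{-1/p}\rfloor. \tag{23}$$

Choice (23) is for rules with $\epsilon_k\ge(k+1)^{-p}$, where $p\ge1$. We take $c_1$ so small that $k\le CP$ excludes (I). For both choices, $\varepsilon Z\to0$ as $\varepsilon\to0$.

Whenever a problem constructed below has $N=\infty$, the lower bound already holds. We disregard this possibility. From the iterate of Proposition 2 onward, we are then in one of two cases:

- **Case I:** $\rho_k\ge c/\varepsilon$ and $\epsilon_k\le C\varepsilon$.
- **Case II:** $\rho_k\ge c\exp(cP)$.

In both cases $1/\rho_k\le C\varepsilon$. By A1, the run so far does not depend on the problem in $\{z>Z\}$, so we may complete the problem according to the case.

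Let $\bar d\ge1$ be the bound on $\|d_j\|$ from Lemma 3. We use two large constants $B>4$ and $R\ge8\bar d$, chosen in this order, and take $\varepsilon$ small after both. Until they are fixed, $c$ and $C$ do not depend on them. Put
$$\tau=\min\Big\{\frac1{4\kappa},\frac1{\bar d+2}\Big\}\ \text{ in Case I},\qquad\tau=B\varepsilon\ \text{ in Case II}.$$
In both cases $\tau\ge B\varepsilon$, and $\rho_k\tau^4\to\infty$ as $\varepsilon\to0$.

*The objective.* Let $Z_1=Z+1$, $Z_2=Z_1+\bar d+1$ and $Z_3=Z_2+1/(B\varepsilon)$. Prescribe
$$q'=-\tau\ \text{ on }[Z_1,Z_1+\bar d],\qquad q'=-B\varepsilon\ \text{ on }[Z_2,Z_3],\qquad q'=0\ \text{ on }[Z_3+1,\infty).$$
On the three remaining unit intervals, join these values smoothly and monotonically with $|q''|\le2\tau$. Then $q$ decreases by at most $3$ on $[0,\infty)$, so (17) holds. By Lemma 5, a subproblem is solved at a first iterate $x_*=(z_*,y_*)$ with $z_*\ge Z_1$. It satisfies $z_*\le Z_1+\bar d$.

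*The constraint.* Let $\zeta\in(0,\bar d/4]$, to be specified in Lemma 6. Replace $h$ by
$$h(z,y)=b\,(y-g(z)),$$
where $g=0$ for $z\le z_*+\zeta$ and
$$g''(z)=R^{-1}\xi(z)\,G\big((z-z_*)/R\big).$$
Here $\xi$ is a smooth nondecreasing function, equal to $0$ up to $z_*+\zeta$ and to $1$ from $z_*+2\zeta$ on. The function $G$ is smooth, with $|G|\le1$, $G=-1$ on $[0,1]$ and $G(s+2)=-G(s)$.

Then $|g'|\le3$ and $|g''|\le1$. So A2 holds with the same $M$, and the constants of Sect. 3 do not depend on $\zeta$, $B$ or $R$. By A1, the run is unchanged up to and including the subproblem at $x_*$.

We have $g''=-1/R$ on the intervals
$$\mathcal I_0=[z_*+2\zeta,z_*+R],\qquad\mathcal I_l=z_*+[4lR,(4l+1)R]\quad(l\ge1).$$
By (7), an inner step with both ends in one such interval satisfies

$$e_{j+1}=\frac b{2R}(z_{j+1}-z_j)^2. \tag{24}$$

For $z_j\ge Z$, put $v=(1,g'(z_j))$. System (4) gives $\langle v,Q_jd_j\rangle=|q'(z_j)|$ and $d_j=d_j^zv+(0,\delta_j/(b\rho))$. Since $1\le\|v\|^2\le10$,

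$$\frac{|q'(z_j)|}{10\kappa}-\frac{\kappa^2|\delta_j|}\rho\le d_j^z\le\kappa|q'(z_j)|+\frac{\kappa^2|\delta_j|}\rho,\qquad\|d_j\|\ge\frac{|q'(z_j)|}{4\kappa}. \tag{25}$$

Similarly, $\sigma(x,\lambda)\ge|q'(z)|/4>\varepsilon$ for $z\in[Z_1,Z_3]$. The algorithm cannot stop there.

The next lemma shows that the first step into the curved region makes the merit parameter collapse.

**Lemma 6** *For $B$ large, one can take $\zeta=c_*\tau$ with a constant $c_*>0$ so that the following holds. Let $J$ be the index of the iterate following $x_*$ in its inner loop, with $J=0$ if it starts a new loop. Let $\rho$ be the penalty of that loop. Then $J$ is not final, and*

$$z_J\ge z_*+4\zeta,\quad|\mu_J|\le C,\quad e_J\ge\frac{c\tau^2}R,\quad w_{J+1}\le\frac{CR}{\rho\tau^2},\quad E_J\le\frac{C\tau^2}R. \tag{26}$$

*Proof* Each step before $x_*$ is full and produces $h=(\nu_j-\lambda^k)/\rho_k$. The penalty grows at most tenfold per update. Hence $|\hat\mu_j|\le C$ and $|\delta_j|\le C$ in every subproblem up to and including the one at $x_*$.

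By Lemma 1(b) and (c), the step from $x_*$ has step size at least $c$. This also holds if it ends the loop, since it is then full. For $B$ large, (25) shows that it advances $z$ by an amount between $4c_*\tau$ and $\min\{C\tau,\bar d\}$, where $c_*$ does not depend on $\zeta$. Set $\zeta=c_*\tau$. Integrating $g''$ gives
$$c\tau^2/R\le-g(z_J)\le C\tau^2/R.$$

The multiplier $\mu_J$ is a convex combination or a projection of bounded multipliers, so $|\mu_J|\le C$. By (7), or by (9) if $J=0$, we have $|e_J+bg(z_J)|\le C/\rho$. For small $\varepsilon$ it follows that $c\tau^2/R\le e_J\le C\tau^2/R$.

Thus $|\delta_J|\ge\rho e_J-C>\kappa$, so $J$ is not final. Lemma 1(b) gives $w_{J+1}\le4/(\rho e_J)$. Finally, $F(X_J)\le C$, and (11) yields
$$E_J\le C(e_J+w_{J+1}+1/\rho).$$
Since $\rho\tau^4\to\infty$, the last bound in (26) follows. □

From now on we consider only this inner loop, which is finite by Proposition 1. We show that it stays in the curved region, and that after a bounded distance it can accept very little further linearization error.

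**Lemma 7** *For $B$ and then $R$ large enough:*

(a) *For $j\ge J$, the iterates satisfy $z_j\ge z_*+2\zeta$ until the loop ends or passes $Z_3$.*

(b) *If $J_1$ is the first index with $z_{J_1}>z_*+R/2$, then*

$$\sum_{j\ge J_1}|e_{j+1}|\le\mathcal E:=C\Big(\frac R{\rho\tau^2}+\exp(-1/\varepsilon)\Big). \tag{27}$$

*Proof* Suppose that $z_l\in[z_*+2\zeta,Z_3]$ for $J\le l<j$. By (13), (25) and (26),
$$z_j-z_J\ge\Big(\frac{B\varepsilon}{10\kappa}-\frac C\rho\Big)T_{J,j}-\kappa^2E_J\ge-\frac{C\tau^2}R\ge-2\zeta$$
for large $B$ and $R$. Induction proves (a).

For (b), note that $z_J$, and every iterate reached from $\{z<Z_2\}$, is at most $z_*+2\bar d+1$. Steps starting in $[Z_2,Z_3]$ have $|q'|=B\varepsilon$. Thus (13) and (25) give
$$\frac R2\le2\bar d+1+\Big(\kappa B\varepsilon+\frac C\rho\Big)T_{J,J_1}+\kappa^2E_J\le C+CB\varepsilon T_{J,J_1}.$$
If $R$ is large relative to $B$, the exponent $cT_{J,J_1}$ in (12) is at least $1/\varepsilon$. Therefore $V_{J_1}\le Cw_{J+1}+C\exp(-1/\varepsilon)$. Now (11) and (26) imply (27). □

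We can now prove the main result.

**Theorem 2** *Fix the parameters of Algorithm 1 and $\kappa\ge1$, and let $M$ be as in Sect. 5. For all sufficiently small $\varepsilon$ and every rule satisfying A1, the following hold.*

1. *There is a smooth problem with $n=2$, $m=1$ and a feasible starting point, satisfying A2, for which $N\ge c\varepsilon^{-3}$.*
2. *If the rule always has $\epsilon_k\ge(k+1)^{-p}$ for a fixed $p\ge1$, there is such a problem with $N\ge\exp(c\varepsilon^{-1/p})$.*

*In item 2, $c$ and the threshold for $\varepsilon$ may depend on $p$.*

*Proof* Use the construction above, with (22) for item 1 and (23) for item 2. Fix $B$ and $R$ as in Lemmas 6 and 7, with $B$ also so large that $B\varepsilon/(4\kappa)>\epsilon_k$ in Case I. Constants may now depend on $B$ and $R$.

*Case I.* By (25) and Lemma 7(a), the loop cannot end before passing $Z_3$. After index $J_1$, it therefore crosses at least $c/\varepsilon$ of the intervals $\mathcal I_l$ with $l\ge1$. In each of them, the steps with both ends inside have total $z$-length at least $R-2\bar d$. Summing over these steps and using (24), (27) and the Cauchy–Schwarz inequality,
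$$c\varepsilon^{-2}\le\Big(\sum|z_{j+1}-z_j|\Big)^2\le N\sum(z_{j+1}-z_j)^2\le CN\mathcal E.$$
Here $\tau$ is a constant and $\rho\ge c/\varepsilon$, so $\mathcal E\le C\varepsilon$. Hence $N\ge c\varepsilon^{-3}$.

*Case II.* Suppose first that an iterate of the loop passes $z_*+R-\bar d$. The steps from $J_1$ to the first such iterate lie in $\mathcal I_0$ and cover a distance of at least $R/4$. The same argument gives
$$N\ge c/\mathcal E\ge c\min\{\rho\varepsilon^2,\exp(1/\varepsilon)\}.$$

Otherwise, all iterates of the loop from index $J$ on lie in $\mathcal I_0$. By (13) and (26), $|\delta_j|/\rho\le C\varepsilon^2$. So (25) gives $d_j^z\ge c\varepsilon$. Let $\bar\nu$ be the bound on $|\nu_j|$ from Lemma 3, and put $s_j=(\hat\mu_j+\bar\nu)/\rho$. Then $s_J\ge c\varepsilon^2$ by (26), and (8) and (24) give
$$s_{j+1}\ge(1-t_j)s_j+c_2\varepsilon^2t_j^2>0$$
for a constant $c_2>0$. By the Cauchy–Schwarz inequality,
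$$1\le\big((1-t_j)^2s_j+c_2\varepsilon^2t_j^2\big)\Big(\frac1{s_j}+\frac1{c_2\varepsilon^2}\Big).$$
Therefore $1/s_{j+1}\le1/s_j+1/(c_2\varepsilon^2)$. At the final index $|\delta_j|<\kappa$, so $s_j\le C/\rho$. It follows that $N\ge c\rho\varepsilon^2$.

In both situations,
$$N\ge c\min\{\varepsilon^2\exp(cP),\exp(1/\varepsilon)\}.$$
With (22), this exceeds $\varepsilon^{-3}$ for small $\varepsilon$, which completes item 1. With (23), only Case II occurs, and $p\ge1$ gives item 2. □

Theorems 1 and 2 together give the exact orders.

**Corollary 1** *On the class A2 with $M$ at least as large as in Sect. 5, the smallest worst-case value of $N$ over rules satisfying A1 is $\Theta(\varepsilon^{-3})$. For $\epsilon_k=(k+1)^{-2}$ and any matrix rule satisfying A1, the worst-case value is $\exp(\Theta(\varepsilon^{-1/2}))$.*

**Remark 3** The examples depend on $\varepsilon$ and on the rule. They do not conflict with the asymptotic linear rate in [5, Theorem 4], which concerns one fixed problem. The parameter values used in [5, Sect. 6] are covered.

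## 7 Conclusions

Under Assumptions A1 and A2 and with fixed parameters, the IR globalization of sSQP needs order $\varepsilon^{-3}$ subproblems in the worst case, even with the best choice of matrices and tolerances. This is a factor $\varepsilon^{-1}$ more than the known bound for IR applied directly to the original problem. The tolerances $(k+1)^{-p}$ with $p\ge1$ make the worst case exponential. Both effects occur with two variables and one uniformly regular constraint.

The loss comes from combining a large penalty parameter with restoration in the multiplier alone and a merit parameter that cannot recover within an inner loop. Our lower bounds do not cover variants that let $\theta_j$ increase, scale $\theta_0$ or $\rho_0$ with the accuracy, use unbounded matrices, or restore feasibility by moving $x$.
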